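# AN $r\log\log r$ LAW FOR CROSS-VALIDATED KERNEL REGRESSION WITH MANY UNIFORM IRRELEVANT DISCRETE REGRESSORS

Claude

*Autonomous unpublished manuscript*

We determine what irrelevant discrete regressors cost when the smoothing parameters of a kernel regression globally minimize the leave-one-out cross-validation criterion. The model has a fixed set of relevant discrete regressors, $r$ independent irrelevant regressors with boundedly many equally likely categories, and independent sub-Gaussian errors with variance $\sigma^2$. We let $r$ diverge no faster than a small power of the sample size $n$. The integrated squared error is then asymptotic, in probability, to $2\sigma^2r\log\log r/n$. The fraction of irrelevant regressors that are smoothed out tends to zero, and if $r\ge25\log^2n$ the estimator asymptotically interpolates the data. Confining the smoothing parameters of the irrelevant regressors to a fixed finite grid that contains one reduces the error to $O_p(\log r\log\log r/n)$.

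## 1. INTRODUCTION

One attraction of kernel methods for categorical data, which go back to Aitchison and Aitken (1976), is that cross-validation (CV) can discard irrelevant variables without a pretest. Hall, Li, and Racine (2007) proved that it does so asymptotically when some relevant regressor is continuous. Ouyang, Li, and Racine (2009; hereafter OLR) found that the purely discrete model is different. There the irrelevant regressors are smoothed out with a probability that is positive but less than one. OLR report a probability of about 0.6 in simulations, and they expect it to exceed one half when the errors are symmetric and independent of the regressors. They note that efficiency is lost as a result, but they do not measure the loss.

In this paper we ask how that loss grows with the number $r$ of irrelevant regressors. Counting smoothing parameters suggests that it is linear in $r$. On the other hand, each regressor that survives multiplies the variance of the estimator by a factor greater than one, which suggests exponential growth.

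Neither guess is right. We take the irrelevant regressors to be independent and uniform on boundedly many categories, the errors to be independent and sub-Gaussian, and $r\to\infty$ with $r\le n^a$ for a small $a>0$. We show that the integrated squared error at the global CV minimizer is
$$(2+o_p(1))\,\sigma^2\,\frac{r\log\log r}{n}.$$
The constant involves neither the relevant part of the model nor the numbers of categories. Under the same conditions only a vanishing fraction of the irrelevant regressors is smoothed out. It follows that the one-half bound anticipated by OLR fails for all large fixed $r$.

The closest general results are upper bounds. Feng and Simon (2020) bound the cost of tuning $r$ hyperparameters by hold-out or $k$-fold validation by $r/n$ times logarithmic factors in $n$ and in a Lipschitz constant. Conn and Li (2019) obtain a comparable $k$-fold bound for kernel regression with a bandwidth matrix. Nguyen and Nguyen (2026) study the worst-case pseudo-dimension of tuning problems. Tibshirani and Rosset (2019) analyze the optimism of a minimized risk estimate for shrinkage and subset regression. We know of no earlier result that gives the exact order in $r$, or the constant, for a cross-validated kernel estimator. Our results apply to the ordinary leave-one-out criterion, without trimming and over the whole parameter cube. They show that in this model the price per smoothing parameter is unbounded, although it is far below $\log n$.

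Several ideas in the proofs come from elsewhere. The iterated logarithm is a relative of the $\sqrt{\log p}$ growth of the ground state energy of the spherical $p$-spin glass (see Auffinger, Ben Arous, and Černý, 2013), with $p\approx\log r$. Our exponential bound is taken at the temperature $4\sigma^2$ familiar from Leung and Barron (2006). We also use randomized rounding (Raghavan and Thompson, 1987), the Lindeberg method in the form of Chatterjee (2006), and the interpolation argument of Nourdin, Peccati, and Viens (2014). The versions that we need are proved in the appendixes.

## 2. KERNEL REGRESSION WITH MANY IRRELEVANT REGRESSORS: THE ESTIMATION ERROR

The observations are independent and identically distributed and satisfy
$$Y_i=g(\bar X_i)+u_i,\qquad X_i=(\bar X_i,\tilde X_i),\qquad i=1,\dots,n. \tag{1}$$
Here $\bar X_i$ contains $r_1$ relevant regressors and $\tilde X_i$ contains $r$ irrelevant ones. All are discrete and unordered. For $\lambda=(\bar\lambda,\tilde\lambda)\in[0,1]^{r_1+r}$, the kernel and estimator of OLR are
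$$L(x,x',\lambda)=\prod_{s=1}^{r_1}\bar\lambda_s^{\mathbf 1(\bar x_s\ne\bar x'_s)}\prod_{s=1}^{r}\tilde\lambda_s^{\mathbf 1(\tilde x_s\ne\tilde x'_s)},\qquad 
\hat g(x)=\frac{\sum_jY_jL(X_j,x,\lambda)}{\sum_jL(X_j,x,\lambda)}, \tag{2}$$
with $0^0=1$ and $0/0=0$. Let $\hat g_{-i}$ be the estimator computed without observation $i$, let $p$ be the probability function of $X_i$, and define
$$CV(\lambda)=\sum_{i=1}^n[Y_i-\hat g_{-i}(X_i)]^2,\qquad ISE(\lambda)=\sum_xp(x)[\hat g(x)-g(\bar x)]^2. \tag{3}$$

**Assumption 1.**

(a) $\bar X_i$, $\tilde X_i$, and $u_i$ are mutually independent. The function $g$ and the laws of $\bar X_i$ and $u_i$ do not depend on $n$.

(b) $\bar X_i$ takes values in a product set of $K$ cells, and each cell $z$ has probability $p_z>0$. For each $s\le r_1$, $g$ takes different values at some two cells that differ only in coordinate $s$.

(c) $u_i$ is sub-Gaussian, with mean zero and variance $\sigma^2>0$.

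**Assumption 2.** The components of $\tilde X_i$ are independent, and the $s$th is uniform on $\{0,\dots,c_s-1\}$, where $2\le c_s\le c_*$ for a constant $c_*$. Moreover, $r=r_n\to\infty$ and $r\le n^a$, where $a>0$ is a sufficiently small constant depending only on $c_*$.¹

Write $\ell=\log\log r$. Let $\Lambda_n$ be the set of all $\lambda$ for which the $n$ leave-one-out denominators are positive. We use $\hat\lambda$ to denote any choice from $\Lambda_n$ that satisfies
$$CV(\hat\lambda)\le\inf_{\Lambda_n}CV+o_p(r\ell). \tag{4}$$
Exact minimizers qualify.

**THEOREM 2.1.** *Under Assumptions 1 and 2,*
$$\frac{n\,ISE(\hat\lambda)}{r\log\log r}\to2\sigma^2\qquad\text{and}\qquad\frac{CV(\hat\lambda)-\sum_iu_i^2}{r\log\log r}\to-2\sigma^2\qquad\text{in probability.}$$

Theorem 2.1 is proved in Appendix A.

The oracle choice $\bar\lambda=0$, $\tilde\lambda=1$ makes both $n\,ISE$ and $CV-\sum_iu_i^2$ of order $O_p(1)$. Thus, to first order, CV appears to beat the oracle by the same amount by which it actually loses.

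A change of parameters helps to explain the result. Put $d_s=c_s-1$ and
$$\rho_s=\frac{1-\tilde\lambda_s}{1+d_s\tilde\lambda_s}\in[0,1],\qquad V(\rho)=\prod_{s=1}^r(1+d_s\rho_s^2). \tag{5}$$
Regressor $s$ is smoothed out when $\rho_s=0$. The quantity $V$ is the variance inflation factor that OLR denote by $\nu_2/\nu_1^2$.

The following is only a heuristic. Put $w_s=\sqrt{d_s}\rho_s$. When all $w_s$ are small, $V\approx e^{|w|^2}$ and
$$CV-\sum_iu_i^2\approx\sigma^2\{KV-2\sqrt{2KV}\,Z(w)\},$$
where $Z$ is a standardized Gaussian field with correlation $e^{-|w-w'|^2/2}$. A value of $V$ near $r$ lets $w$ range over a ball of radius about $\sqrt{\log r}$. That ball holds roughly $(\log r)^{r/2}$ nearly uncorrelated points, so $\max Z\approx\sqrt{r\ell}$. Minimizing over $V$ gives $KV\approx2r\ell$.

## 3. KERNEL REGRESSION WITH MANY IRRELEVANT REGRESSORS: THE SMOOTHING PARAMETERS

We next describe the selected kernel. We write $\hat\lambda_{r_1+s}$ for the smoothing parameter of the $s$th irrelevant regressor and $\hat\rho$ for the corresponding vector in (5).

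**THEOREM 3.1.** *Under Assumptions 1 and 2, the following hold.*

*(a) $\#\{s:\hat\lambda_{r_1+s}\ge1-r^{-1/2}\}=o_p(r)$. In particular, the fraction of irrelevant regressors that are smoothed out tends to zero in probability.*

*(b) $KV(\hat\rho)/(r\ell)\to2$ in probability, and $\sum_{s=1}^r(1-\hat\lambda_{r_1+s})^2=O_p(\log r)$.*

*(c) If also $r\ge25\log^2n$, then the estimator based on $\hat\lambda$ satisfies $\max_i|\hat g(X_i)-Y_i|=o_p(1)$.*

Theorem 3.1 is proved in Appendix A.

By parts (a) and (b), almost every irrelevant smoothing parameter is close to one and almost none equals one. Inspecting the parameters one at a time would suggest that nearly all the irrelevant regressors had been removed, although jointly they inflate the variance by a factor of order $r\ell$.

Part (c) shows that the residuals can vanish while the estimator remains consistent in integrated squared error. They then no longer estimate the errors, which matters for residual-based standard errors. Belkin, Rakhlin, and Tsybakov (2019) construct consistent interpolating estimators from singular kernels. Here CV selects such an estimator on its own.

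The results also apply in the framework of OLR, where $r$ is fixed.

**COROLLARY 3.1.** *Let Assumption 1 hold, let $\tilde X_i$ be distributed as in Assumption 2 but with $r$ fixed, and let $\hat\lambda$ minimize $CV$ to within one. For each $\delta>0$ and all sufficiently large $r$,*
$$\limsup_{n\to\infty}\Pr\left(\#\{s:\hat\lambda_{r_1+s}=1\}>\delta r\ \text{ or }\ \left|\frac{n\,ISE(\hat\lambda)}{2\sigma^2r\ell}-1\right|>\delta\right)\le\delta.$$

Hence the probability $\alpha$ in Theorem 3.1 of OLR must tend to zero as $r$ grows, even with normal errors.

### 3.1. Smoothing Parameters on a Fixed Grid

The loss in Theorem 2.1 comes from many small departures from $\tilde\lambda_s=1$. A coarse search cannot make such departures, and it does much better.²

**THEOREM 3.2.** *Let $\mathcal A\subset[0,1]$ be a fixed finite set that contains one. Let Assumptions 1 and 2 hold, with $a$ now depending on $\mathcal A$ as well. Suppose that $\check\lambda$ minimizes $CV$ to within one over $\{\lambda\in\Lambda_n:\tilde\lambda\in\mathcal A^r\}$. Then*
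$$n\,ISE(\check\lambda)=O_p(\log r\log\log r),$$
*and all but $O_p(\log\log r)$ of the irrelevant regressors are smoothed out.*

The proofs of Corollary 3.1 and Theorem 3.2 are in Appendix A.

## NOTES

1. The proofs work with $a=10^{-7}c_*^{-2}$, which we have not tried to optimize. Because $\log\log r$ grows so slowly, the limits should not be read as numerical approximations for moderate $r$. We make no claim about unequal category probabilities or heteroskedastic errors.

2. Theorems 2.1 and 3.1 concern global minimization in the sense of (4). They do not describe a numerical routine that stops at a higher local minimum.

## APPENDIX A: Proofs of the Theorems

### A.1. Preliminaries

We rescale so that $\sigma=1$ and use the following notation.

**1. Orders of magnitude.** Fix $0<a\le10^{-7}c_*^{-2}$ and put
$$t=r^2\log n,\qquad T=n^{1/100},\qquad\varepsilon=T\sqrt{t/n}.$$
For large $n$ we have $t\le T$ and $\varepsilon\le n^{-0.48}$. The letters $c$ and $C$ denote positive constants. The symbols $O(\cdot)$ and $o(\cdot)$ denote nonrandom bounds that are uniform in all indices and smoothing parameters. We abbreviate "with probability approaching one" to w.p.a.1. Note that $\max_i|Y_i|=O(\sqrt{\log n})$ w.p.a.1. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$.

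**2. The normalized kernel.** Regard $\tilde X_i$ as uniform on the group $G=\prod_s\mathbb Z_{c_s}$, and let $e_s(y)=c_s\mathbf 1(y_s=0)-1$. Up to a factor that cancels from $\hat g$, the second product in (2) is $L_\rho(\tilde x-\tilde x')$, where
$$L_\rho(y)=\prod_s\{1+\rho_se_s(y)\}.$$
This function is even and nonnegative, with mean one. Its Fourier coefficient at $\omega\in G$ is $\rho^\omega=\prod_{s:\omega_s\ne0}\rho_s$. Thus
$$\mathrm EL_\rho^2=\sum_\omega(\rho^\omega)^2=V(\rho),\qquad e^{|\rho|^2/2}\le V(\rho)\le e^{c_*|\rho|^2}. \tag{A.1}$$

**3. Truncation.** Let $\mathcal S$ and $\mathcal S^+$ be the sets of $\rho\in[0,1]^r$ with $|\rho|^2\le16a\log n$ and $|\rho|^2\le25a\log n$, respectively. Put $k_\rho=\min(L_\rho,T)$. Since $L_\rho\le\exp(\sum_s\rho_se_s)$, Hoeffding's lemma gives $\mathrm EL_\rho^j\le\exp(j^2c_*^2|\rho|^2/8)$. Taking $j=1002$, we get
$$V(\rho)\le n,\qquad\mathrm E[L_\rho^2\mathbf 1(L_\rho>T)]\le n^{-9}\qquad(\rho\in\mathcal S^+). \tag{A.2}$$
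The observations affected by truncation form the set
$$\mathcal I(\rho)=\{i:L_\rho(\tilde X_i-\tilde X_j)>T\text{ for some }j\ne i\}.$$

**4. Matrices.** Write $i\in z$ if $\bar X_i=z$, and let $n_z$ be the number of such $i$. For an even function $k$ on $G$, let $M(k)$ be the symmetric matrix with entries $k(\tilde X_i-\tilde X_j)/n_z$ for distinct $i,j$ in the same cell $z$, and zeros elsewhere. Put $M_\rho=M(k_\rho)$ and
$$F_\kappa(\rho)=\kappa^2|M_\rho u|^2-2\kappa u'M_\rho u.$$
Then
$$F_\kappa(\rho)=\kappa F_1(\rho)+\kappa(\kappa-1)|M_\rho u|^2. \tag{A.3}$$
Let $H$ be the matrix of leave-one-out weights, so that $CV=|(I-H)Y|^2$. Let $H^\circ$ be the same matrix with $k_\rho$ in place of $L_\rho$. The rows of $H$ and $H^\circ$ agree outside $\mathcal I(\rho)$.

**5. Bias.** Let $\theta=\sum_s\bar\lambda_s$, and let $\bar L(z,z')$ be the first product in (2). Define
$$D_z=\sum_{z'}n_{z'}\bar L(z,z'),\qquad b_z=D_z^{-1}\sum_{z'}n_{z'}\bar L(z,z')\{g(z)-g(z')\}.$$
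We write $b$ and $\mathbf g$ for the $n$-vectors with entries $b_{\bar X_i}$ and $g(\bar X_i)$.

**6. Rounding.** Let $h=1/\lceil\ell\sqrt r\rceil$. For $\rho\in\mathcal S$, obtain $\rho_*$ by rounding the coordinates of $\rho$ independently to adjacent multiples of $h$, without changing their means. Then $|\rho_*-\rho|\le1/\ell$, so $\rho_*\in\mathcal S^+$ for large $n$. We write $\mathrm E_*$ for expectation over the rounding alone and put $\bar M_\rho=\mathrm E_*M_{\rho_*}$.

We use the inequalities of Hoeffding, Bernstein, McDiarmid, and Sudakov–Fernique, and the Gaussian Poincaré inequality, in their standard forms (Boucheron, Lugosi, and Massart, 2013; Vershynin, 2018). We also need three further tools.

**The Hanson–Wright Inequality** (Rudelson and Vershynin, 2013). For a fixed matrix $A$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|u'Au-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x). \tag{A.4}$$
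With the same probability, $|v'u|\le C|v|\sqrt x$ for a fixed vector $v$.

**Sign Patterns.** Any $N$ affine functions on $\mathbb R^d$ realize at most $(2N+1)^d$ sign patterns in $\{-,0,+\}^N$. This is the classical bound on the number of faces of a hyperplane arrangement.

**Uniformity.** The quantities built from $k_\rho$ below depend on $O(r)$ bounded parameters and have Lipschitz constants at most $(c_*^rn)^C$. For those involving $H^\circ$ or $u$, this holds when the denominators are of order $n$ and $|u|\le n$. They are therefore determined to within $n^{-2}$ by their values on a net of $\exp\{Cr(r+\log n)\}\le e^{Ct}$ points. A bound that fails with probability at most $2e^{-x}$ at each point thus holds uniformly w.p.a.1 if $x$ is a large multiple of $t$. We call this the net argument.

### A.2. Proofs

Appendix B establishes four facts. First, Lemma B.2 shows that w.p.a.1 every $\lambda\in\Lambda_n$ with $CV(\lambda)\le|u|^2+t$ satisfies
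$$\rho\in\mathcal S,\qquad\theta\le\varepsilon. \tag{A.5}$$

Second, Lemmas B.1 and B.3 show that w.p.a.1 all $\lambda$ satisfying (A.5) belong to $\Lambda_n$, have $|\mathcal I(\rho)|\log n\le r$, and obey
$$CV(\lambda)-|u|^2=|b|^2+F_1(\rho)+O(|\mathcal I(\rho)|\log n)+o(1), \tag{A.6}$$
$$\left|\sqrt{n\,ISE(\lambda)}-|M_\rho u|\right|\le2|b|+o(1). \tag{A.7}$$

Third, let $m(\rho)=\#\{s:\rho_s>r^{-1/2}\}$. Lemma B.6 shows that, for fixed $\kappa,\tau\in[0.9,1.1]$, w.p.a.1 all $\rho\in\mathcal S$ satisfy
$$F_\kappa(\rho)\ge(1-\tau)\kappa^2KV(\rho)-\frac{2m(\rho)\ell}{\tau}-o(r\ell+V(\rho)). \tag{A.8}$$

Fourth, Lemma B.7 shows that
$$\min_{\mathcal S}F_1\le-(2-o_p(1))r\ell. \tag{A.9}$$

**Proof of Theorem 2.1.** When $\bar\lambda=0$ we have $b=0$. Hence (4), (A.6), and (A.9) give $CV(\hat\lambda)-|u|^2\le-(2-o_p(1))r\ell$. It follows that $\hat\lambda$ satisfies (A.5) w.p.a.1 and that, at $\hat\lambda$,
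$$|b|^2+F_1(\hat\rho)\le-(2-o_p(1))r\ell.$$

Put $y=KV(\hat\rho)/(2r\ell)$. By (A.8) with $\kappa=1$,
$$\frac{|b|^2}{2r\ell}+(1-\tau)y-\frac{m(\hat\rho)}{\tau r}\le-1+o_p(1+y). \tag{A.10}$$
Since $m(\hat\rho)\le r$, the choice $\tau=0.9$ shows that $y=O_p(1)$. The choice $\tau=1$ in (A.8) and (A.10) then gives
$$m(\hat\rho)=(1-o_p(1))r,\qquad|b|^2=o_p(r\ell),\qquad F_1(\hat\rho)=-(2+o_p(1))r\ell. \tag{A.11}$$
Together with (A.6), this proves the second assertion.

Next use (A.8) with $\tau=1$ and general $\kappa$. In view of (A.3) and (A.11),
$$(\kappa-1)\left\{\frac{\kappa|M_{\hat\rho}u|^2}{2r\ell}-1\right\}\ge-o_p(1).$$
We may take $\kappa$ arbitrarily close to one on either side, so $|M_{\hat\rho}u|^2=(2+o_p(1))r\ell$. The first assertion now follows from (A.7) and (A.11). ■

**Proof of Theorem 3.1.** From (5), $\rho_s\le1-\tilde\lambda_s\le c_*\rho_s$. Part (a) therefore follows from (A.11).

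Inequality (A.10) gives $(1-\tau)(y-1/\tau)\le o_p(1)$ for every fixed $\tau$ near one. Hence $y\to1$ in probability. By (A.1), $|\hat\rho|^2\le2\log V(\hat\rho)=O_p(\log r)$. This proves (b).

For (c), Hoeffding's inequality shows that, with probability at least $1-n^2e^{-r/18}\to1$, every two of the $\tilde X_i$ differ in at least $r/3$ coordinates. By (a), w.p.a.1 at least $r/4$ of those coordinates have smoothing parameters below $1-r^{-1/2}$. Thus $L(X_i,X_j,\hat\lambda)\le e^{-\sqrt r/4}\le n^{-5/4}$ for all $i\ne j$, whereas $L(X_i,X_i,\hat\lambda)=1$. It follows that $\max_i|\hat g(X_i)-Y_i|=O_p(n^{-1/4}\sqrt{\log n})$. ■

**Proof of Corollary 3.1.** If the assertion failed, we could choose $r_j\to\infty$ and then increasing $n_j\ge r_j^{1/a}$ along which the probability exceeds $\delta$. This contradicts Theorems 2.1 and 3.1(a). ■

**Proof of Theorem 3.2.** The nonzero values of $\rho_s$ are now bounded below by some $\rho_0>0$. For admissible $\rho\in\mathcal S$ we have $L_\rho\le\exp(c_*|\rho|^2/\rho_0)\le T$, provided that $a\le\rho_0/(1600c_*)$. Thus $\mathcal I(\rho)$ is empty.

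Since $\|M_0\|_F^2\le K$ and $\operatorname{tr}M_0=0$, we have $F_1(0)=O_p(1)$. Comparison with the oracle therefore shows that $\check\lambda$ satisfies (A.5) w.p.a.1 and that $|b|^2+F_1(\check\rho)\le O_p(1)$.

At most $(|\mathcal A|r)^j$ admissible vectors $\rho$ have $j$ nonzero coordinates. Apply Lemma B.5 with $\tau=0.9$ and $x=2(j+1)\log(|\mathcal A|r)$, take a union bound, and use Lemma B.4. We find that w.p.a.1 all admissible $\rho\in\mathcal S$ satisfy
$$F_\kappa(\rho)\ge cV(\rho)-C(j+1)\log r,\qquad\kappa\in\{0.9,1\}.$$

Also $j\le C\log V(\rho)$, by (A.1). Hence $V(\check\rho)\le C\log r\,\log(eV(\check\rho))$ w.p.a.1. This gives $V(\check\rho)=O_p(\ell\log r)$ and $j=O_p(\ell)$. The last display now bounds $-F_1(\check\rho)$ and $-F_{0.9}(\check\rho)$ from above by $O_p(\ell\log r)$. The same bound follows for $|b|^2$ and, by (A.3), for $|M_{\check\rho}u|^2$. Finally, apply (A.7). ■

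## APPENDIX B: Supporting Lemmas

### B.1. Reduction to a Quadratic Form

**LEMMA B.1.** *W.p.a.1, $n_z=np_z(1+O(\varepsilon))$ for all $z$, and the following hold.*

*(a) For all cells $z$, all $x,x'\in G$, and all $\rho\in\mathcal S^+$,*
$$\frac1{n_z}\sum_{j\in z}k_\rho(x-\tilde X_j)=1+O(\varepsilon),$$
$$\frac1{n_z}\sum_{j\in z}k_\rho(x-\tilde X_j)k_\rho(x'-\tilde X_j)=\mathrm E[k_\rho(x-\tilde X)k_\rho(x'-\tilde X)]+O(T\varepsilon).$$

*(b) For $2\le j\le6$ and $\rho,\varrho\in\mathcal S^+$,*
$$\operatorname{tr}M_\rho^j=K\sum_\omega(\rho^\omega)^j+O(n^{-1/3}),$$
$$\operatorname{tr}(M_\rho-M_\varrho)^j=K\sum_\omega(\rho^\omega-\varrho^\omega)^j+O(n^{-1/3}).$$
*Moreover, $\|M_\rho-\bar M_\rho\|_F^2=O(n^{-1/3})$ for $\rho\in\mathcal S$.*

*(c) $|\mathcal I(\rho)|\le r/\log n$ for all $\rho\in\mathcal S^+$.*

*(d) $\|H\|^2\le Ct$ for all $\lambda\in(0,1]^{r_1+r}$.*

**Proof.** The claim about $n_z$ follows from Chebyshev's inequality. We condition on the $\bar X_i$.

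(a) This follows from Hoeffding's inequality, (A.2), a union bound over $x$ and $x'$, and the net argument. The formulas remain true if one or two terms are omitted from the sums.

(b) Let $k$ be even with $|k|\le T$. Cell $z$ contributes to $\operatorname{tr}M(k)^j$ the sum
$$n_z^{-j}\sum k(\tilde X_{i_1}-\tilde X_{i_2})\cdots k(\tilde X_{i_j}-\tilde X_{i_1}),$$
taken over indices in $z$ with cyclic neighbors distinct. A term whose indices are all distinct has mean $\sum_\omega\hat k(\omega)^j$, where $\hat k$ is the Fourier transform. The other terms contribute $O(T^j/n)$ in total. Changing one observation changes the expression by $O(T^j/n)$.

Apply McDiarmid's inequality and the net argument to $k_\rho$, to $k_\rho-k_\varrho$, and to $k_\rho-\mathrm E_*k_{\rho_*}$. In each case
$$\operatorname{tr}M(k)^j=K\sum_\omega\hat k(\omega)^j+O(T^5\varepsilon).$$
All Fourier coefficients involved are bounded by two. By Parseval's identity and (A.2), undoing the truncation changes the sum over $\omega$ by $O(n^{-3})$. In the third case the untruncated function is zero, because $L_\rho$ is multilinear in $\rho$.

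(c) Fix a forest with $m$ edges on $\{1,\dots,n\}$. The differences $\tilde X_i-\tilde X_j$ along its edges are independent and uniform. Let $W_s$ be the sum of $e_s$ over these differences. The $W_s$ are independent and sub-Gaussian with variance proxy $mc_*^2/4$, so $\mathrm E\exp\{|W|^2/(mc_*^2)\}\le2^{r/2}$. There are at most $n^{2m}$ such forests. Hence w.p.a.1 all forests satisfy
$$|W|^2\le mc_*^2(r+3m\log n).$$

Given $\rho$, join $i$ and $j$ when $L_\rho(\tilde X_i-\tilde X_j)>T$, and take a spanning forest of this graph. It has $m\ge|\mathcal I(\rho)|/2$ edges and satisfies $\sum_s\rho_sW_s\ge m\log T$. By the choice of $a$,
$$|W|^2\ge\frac{m^2\log^2T}{25a\log n}\ge5c_*^2m^2\log n.$$
The two bounds give $2m\log n\le r$.

(d) Consider all sets $A=\{y:L_\rho(x-y)\ge v\}$ with $\tilde\lambda>0$ and $v>0$. For given $x$, such a set is determined by the signs of $2^r$ linear functions of $r+1$ real parameters, as one sees by taking logarithms. There are thus at most $e^{Ct}$ such sets. By Bernstein's inequality, w.p.a.1 all of them satisfy
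$$\tfrac12n_z\Pr(A)-Ct\le\#\{l\in z:\tilde X_l\in A\}\le2n_z\Pr(A)+Ct\qquad\text{for all }z.$$

Fix $j$, and suppose that $i\ne j$ gives the $m$th largest value $v$ of $L_\rho(\tilde X_i-\tilde X_j)$. The sets at level $v$ centered at $\tilde X_j$ and at $\tilde X_i$ have the same probability $q$. The first contains at least $m$ observations, so $m\le2nq+Ct$. The second therefore contains at least $cm-Ct$ observations $l\ne i$ from the cell of $j$. Each of them has $H_{il}\ge H_{ij}$.

It follows that $H_{ij}\le1/\max(1,cm-Ct)$. Summing over $m$ shows that every column sum of $H$ is at most $Ct$. The row sums equal one, and $\|H\|^2$ is at most the product of the largest row sum and the largest column sum. ■

From now on we condition on regressors that satisfy Lemma B.1. Part (a) implies that $\|M_\rho\|\le2$, and clearly $\|M_\rho\|_F=O(T)$.

**LEMMA B.2.** *W.p.a.1, $CV(\lambda)\ge|u|^2+t^2$ for every $\lambda\in\Lambda_n$ that violates (A.5).*

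**Proof.** By continuity it suffices to consider $\lambda$ with positive coordinates. We first bound $CV$ from below and then treat the two ways in which (A.5) can fail.

Put $\phi=-\log\lambda$, coordinatewise. For $j\ne i$, $1/H_{ij}$ is a sum of $n-1$ terms $\exp(\phi'\delta)$ with $\delta\in\{-1,0,1\}^{r_1+r}$, one of which equals one. Classify $\phi$ by the signs of $\phi'\delta-ln^{-5}$ for all such $\delta$ and all integers $|l|\le n^6$. There are at most $e^{Ct}$ classes. Within a class, each term varies by a factor of at most $\exp(n^{-5})$, or stays below $e^{-n}$, or stays above $e^n$. Hence the entries of $H$ vary by $O(n^{-5})$ within a class.

With $B=(I-H)\mathbf g$ we have
$$CV-|u|^2=|B|^2+2B'(I-H)u+u'(H'H-2H)u. \tag{B.1}$$
The matrix $H'H-2H$ has trace $\|H\|_F^2$. By Lemma B.1(d), its Frobenius norm is at most $C\sqrt t\|H\|_F$, its operator norm is at most $Ct$, and $|(I-H)'B|\le C\sqrt t|B|$. Apply (A.4) and the linear bound, with $x=Ct$, to one member of each class. We obtain that w.p.a.1, for all $\lambda$,
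$$CV-|u|^2\ge\tfrac12(|B|^2+\|H\|_F^2)-Ct^2. \tag{B.2}$$

*The case $\rho\notin\mathcal S$.* Let $\pi_{iz}=\sum_{j\in z}H_{ij}$. Then
$$\sum_jH_{ij}^2=\sum_z\pi_{iz}^2S_{iz},\qquad S_{iz}=\frac{\sum_{j\in z,\,j\ne i}L_\rho(\tilde X_i-\tilde X_j)^2}{\{\sum_{j\in z,\,j\ne i}L_\rho(\tilde X_i-\tilde X_j)\}^2}.$$
For positive numbers $v_j$, the function $\psi(\nu)=\log\sum_jv_j^\nu$ is convex, so $\psi(2\nu)-2\psi(\nu)$ is nondecreasing for $\nu>0$. Replacing each $\tilde\lambda_s$ by $\tilde\lambda_s^\nu$, with $0<\nu<1$, therefore cannot increase $S_{iz}$.

Choose $\nu$ so that the new parameter $\varrho$ has $|\varrho|^2=16a\log n$. For $i\notin\mathcal I(\varrho)$, Lemma B.1(a), (A.1), and (A.2) give $S_{iz}\ge V(\varrho)/(2n)\ge n^{8a-1}/2$. Since $\sum_z\pi_{iz}^2\ge1/K$, Lemma B.1(c) yields $\|H\|_F^2\ge n^{8a}/(4K)$. This is of larger order than $t^2\le n^{4a}\log^2n$.

*The case $\rho\in\mathcal S$ and $\theta>\varepsilon$.* For any $\theta$ we have $\bar L(z,z')\le\theta$ when $z\ne z'$. Thus Lemma B.1(a) gives
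$$b_z=O(\theta),\qquad\{(I-H^\circ)\mathbf g\}_i=b_z+O(\varepsilon\theta)\qquad(i\in z). \tag{B.3}$$
By the symmetry of $\bar L$ and Assumption 1(b),
$$\sum_zn_zD_zg(z)b_z=\tfrac12\sum_{z,z'}n_zn_{z'}\bar L(z,z')\{g(z)-g(z')\}^2\ge cn^2\theta.$$
Hence $\max_z|b_z|\ge c\theta$. The rows outside $\mathcal I(\rho)$ then give $|B|^2\ge cn\theta^2\ge cT^2t$, which is again of larger order than $t^2$.

In both cases (B.2) completes the proof. ■

**LEMMA B.3.** *W.p.a.1, every $\lambda$ satisfying (A.5) belongs to $\Lambda_n$ and obeys (A.6) and (A.7).*

**Proof.** All denominators are positive by Lemma B.1(a). Write $M=M_\rho$. Both $H$ and $H^\circ$ are stochastic matrices, so replacing $H$ by $H^\circ$ changes $CV$ by $O(|\mathcal I(\rho)|\log n)$. We examine the three terms of (B.1) after this replacement.

Because $\theta\le\varepsilon$, the entries of $H^\circ-M$ are $O(T\varepsilon/n)$, and its diagonal is zero. Let $B^\circ=(I-H^\circ)\mathbf g$. By (B.3) and Lemma B.1(a), the entries of $B^\circ-b$ and of $(I-M)b$ are $O(\varepsilon^2)$. Since $M$ is symmetric,
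$$|B^\circ|^2=|b|^2+O(n\varepsilon^3),\qquad|(I-H^\circ)'B^\circ|=O(\sqrt n\,T\varepsilon^2).$$
The matrix $(H^\circ)'H^\circ-2H^\circ-(M^2-2M)$ has Frobenius norm $O(T\varepsilon)$ and trace $O(T^2\varepsilon)$. These four error bounds tend to zero even after multiplication by $t$. Thus (A.4), the linear bound, and the net argument prove (A.6).

For (A.7), note from (A.2) that truncation changes $\hat g$ only on a set of probability at most $n^{-8}$. It therefore changes $n\,ISE$ by $o(1)$. Put
$$U_z(x)=n_z^{-1}\sum_{j\in z}k_\rho(x-\tilde X_j)u_j.$$
The net argument gives $U_z(x)=O(\varepsilon)$ w.p.a.1. Hence the error of the truncated estimator at $(z,x)$ is $U_z(x)-b_z+O(\varepsilon^2)$.

Write $n\sum_zp_z|G|^{-1}\sum_xU_z(x)^2=u'Qu$, with $Q$ symmetric. By Lemma B.1(a), the entries of $Q-M^2$ are $O(T\varepsilon/n)$. Therefore $u'Qu=|Mu|^2+o(1)$ uniformly w.p.a.1. The triangle inequality in $L^2(p)$ now gives (A.7). ■

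### B.2. The Minimum of the Quadratic Form

**LEMMA B.4.** *Let $A_1,\dots,A_N$ be symmetric matrices with entries $O(T^2/n)$, where $\log N=O(t)$. For arbitrary constants $\beta_j$, put $Z(v)=\max_j(v'A_jv+\beta_j)$. If $\gamma\sim N(0,I_n)$, then*
$$\Pr(Z(u)\ge4)\le\Pr(Z(\gamma)\ge0)+o(1),$$
*and the same holds with $u$ and $\gamma$ interchanged.*

**Proof.** By (A.4), the diagonal part of each form differs from its mean by $o_p(1)$, uniformly in $j$, under either law. Remove these parts and add their means to the $\beta_j$.

Put $\eta=1+\log N$ and $\Phi(v)=\eta^{-1}\log\sum_j\exp\{\eta(v'A_jv+\beta_j)\}$. Then $\Phi$ lies between the maximum and the maximum plus one. Let $f$ be a smooth nondecreasing function that equals zero on $(-\infty,2]$ and one on $[3,\infty)$.

Each form is now affine in $v_i$. Hence
$$|\partial_i^3f(\Phi(v))|\le C\eta^2\max_j|(A_jv)_i|^3,$$
and the right-hand side does not involve $v_i$. If the coordinates of $v$ are independent, each distributed as $u_1$ or $\gamma_1$, its expectation is $O(t^2(T^2\sqrt{t/n})^3)$ by the sub-Gaussian maximal inequality.

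Replace the $u_i$ by the $\gamma_i$ one at a time. The first two moments agree, so Taylor's theorem gives
$$|\mathrm Ef(\Phi(u))-\mathrm Ef(\Phi(\gamma))|=O(t^{7/2}T^6n^{-1/2})=o(1).$$
Both assertions follow. ■

The lemma applies to the forms $-F_\kappa(\rho)$. Bounds on their maxima over $e^{Ct}$ points can thus be proved for normal errors, at the cost of an additive constant.

**LEMMA B.5.** *If $u$ is normal, $\kappa,\tau\in[0.9,1.1]$, and $\rho\in\mathcal S^+$, then for large $n$ and all $x>0$,*
$$\Pr\{F_\kappa(\rho)\le(1-\tau)\kappa^2KV(\rho)-4x/\tau\}\le2e^{-x}.$$

**Proof.** Let $q(\mu)=1-\tau\mu+\tau\mu^2/2$, which is positive, and let
$$f(\mu)=\log q(\mu)+\tau\mu+\tau(\tau-1)\mu^2/2.$$
Direct calculation gives
$$f'(\mu)=A\mu^2\,\frac{1+\delta\mu}{q(\mu)},\qquad A=\frac{\tau^2(3-2\tau)}2>0,\qquad\delta=\frac{\tau-1}{3-2\tau},$$
where $|\delta|\le1/8$.

We have $q\le1$ on $[0,2]$ and $q\ge1$ elsewhere. The ratio $(1+\delta\mu)/q(\mu)$ is therefore at most $1+|\mu|/8$ for $\mu<0$, at least $1-\mu/8$ for $0<\mu\le2$, and at least $-\mu/8$ for $\mu>2$. In each case the ratio minus $1-\mu$ has the sign of $\mu$. Integrating from zero gives
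$$f(\mu)\ge A(\mu^3/3-\mu^4/4)\qquad\text{for all real }\mu.$$

Let $\mu_j$ be the eigenvalues of $\kappa M_\rho$. They sum to zero. Lemma B.1(b) gives $\sum_j\mu_j^2=\kappa^2KV(\rho)+o(1)$. It also gives $\sum_j(\mu_j^3/3-\mu_j^4/4)\ge-o(1)$, because $0\le\kappa\rho^\omega\le4/3$. Therefore
$$\mathrm Ee^{-\tau F_\kappa(\rho)/4}=\prod_jq(\mu_j)^{-1/2}\le2\exp\{\tau(\tau-1)\kappa^2KV(\rho)/4\}.$$
Now apply Markov's inequality. ■

**LEMMA B.6.** *For fixed $\kappa,\tau\in[0.9,1.1]$, w.p.a.1 inequality (A.8) holds for all $\rho\in\mathcal S$.*

**Proof.** We prove a bound on a grid and then extend it by rounding.

*The grid.* For integers $0\le m\le r$ and $1\le R\le\log n$, let $\mathcal G_{m,R}$ consist of the points of $\mathcal S^+\cap(h\mathbb Z)^r$ that have squared norm at most $R$ and at most $m$ coordinates above $2r^{-1/2}$.

To count these points, choose $m$ positions that include the large coordinates, in at most $2^r$ ways. Each remaining coordinate has at most $5\ell$ possible values. The chosen coordinates, divided by $h$, are nonnegative integers with sum at most $2\ell r\sqrt R$. They can be selected in at most $(3e\ell\sqrt R\,r/m)^m\le(3e\ell\sqrt R)^me^r$ ways, or in one way if $m=0$. Thus, for a suitable $C$, the numbers
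$$x_{m,R}=(m/2+2)\log R+Cr\log\ell$$
satisfy $\sum_{m,R}|\mathcal G_{m,R}|e^{-x_{m,R}}\to0$ and $x_{m,R}=O(t)$.

By Lemmas B.4 and B.5 and by (A.4), w.p.a.1 the following hold for all $m$, $R$, and $\varrho_1,\varrho_2\in\mathcal G_{m,R}$:
$$F_\kappa(\varrho_1)\ge(1-\tau)\kappa^2KV(\varrho_1)-4x_{m,R}/\tau-4, \tag{B.4}$$
$$|\Delta u|^2\le2\|\Delta\|_F^2+C\|\Delta\|^2x_{m,R},\qquad\Delta=M_{\varrho_1}-M_{\varrho_2}. \tag{B.5}$$

*Rounding.* Take $\rho\in\mathcal S$ and put $V=V(\rho)$, $m=m(\rho)$, and $R=\lceil(|\rho|+1)^2\rceil$. Let $\rho_*$ and $\rho_{**}$ be independent roundings of $\rho$, and put $\Delta=M_{\rho_*}-M_{\rho_{**}}$. Both roundings always lie in $\mathcal G_{m,R}$.

By (A.1), $R\le C\log(eV)$. If $V\le r^2$, then $\log R\le\ell+C$, and otherwise $r\log R=o(V)$. Hence
$$x_{m,R}\le m\ell/2+o(r\ell+V). \tag{B.6}$$
Independence of the coordinates gives $V\le\mathrm E_*V(\rho_*)\le Ve^{c_*rh^2}$. Since $rh^2\to0$,
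$$\mathrm E_*\sum_\omega(\rho_*^\omega-\rho_{**}^\omega)^2=2\{\mathrm E_*V(\rho_*)-V\}=o(V). \tag{B.7}$$

Replacing $M_\rho$ by $\bar M_\rho$ changes the matrix of $F_\kappa(\rho)$ by one with Frobenius norm $O(n^{-1/6})$ and trace $O(Tn^{-1/6})$, by Lemma B.1(b). By the net argument, the form itself changes by $o(1)$, uniformly w.p.a.1. Expanding the square about $\bar M_\rho u$ then gives
$$F_\kappa(\rho)=\mathrm E_*F_\kappa(\rho_*)-\tfrac12\kappa^2\mathrm E_*|\Delta u|^2+o(1).$$
In view of (B.4), (B.6), and (B.7), it remains to show that $\mathrm E_*|\Delta u|^2=o(r\ell+V)$.

*The rounding error.* We use (B.5). By (B.7) and Lemma B.1(b), $\mathrm E_*\|\Delta\|_F^2=o(V)$.

For the operator norm, consider the segment joining $\rho_*$ and $\rho_{**}$. At each of its points at most $4R$ coordinates exceed $1/2$. The partial derivatives of a product of $j$ coordinates therefore sum to at most $j\,2^{-(j-1-4R)_+}\le5R$. Thus $|\rho_*^\omega-\rho_{**}^\omega|\le5Rh$ for every $\omega$. Lemma B.1(b) and (B.7) now give
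$$\mathrm E_*\|\Delta\|^6\le\mathrm E_*\operatorname{tr}\Delta^6\le CR^4r^{-2}V+Cn^{-1/3}.$$
Since $x_{m,R}\le Cr\log(R\ell)$ and $R\le C\log(eV)$, we conclude that
$$x_{m,R}\,\mathrm E_*\|\Delta\|^2\le C(rV)^{1/3}R^{4/3}\log(R\ell)+Ctn^{-1/9}=o(r+V).\qquad■$$

**LEMMA B.7.** *For each $\delta>0$, $\min_{\mathcal S}F_1\le-(2-\delta)r\ell$ w.p.a.1.*

**Proof.** We minimize over a nonrandom set $\mathcal P$ of at most $e^{r\ell}$ points. By Lemma B.4 we may therefore take $u$ to be normal.

*A separated set.* Put $R_0=\log(2r\ell/K)$ and $J=\lfloor\sqrt{R_0}/\ell\rfloor$. Among the vectors $v\in\{J+1,\dots,2J\}^r$, at least $J^r/(4rJ^2)$ have a common norm. A ball of radius $\sqrt r$ contains at most $C^r$ integer points, by comparison of volumes. We can thus retain a fraction at least $C^{-r}$ of these vectors with mutual distances at least $\sqrt r$.

For each retained $v$, set $w=\sqrt{R_0}\,v/|v|$ and $\rho_s=w_s/\sqrt{d_s}$. Let $\mathcal P$ be the resulting set of vectors $\rho$. Then
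$$\log|\mathcal P|=(\tfrac12+o(1))r\ell,\qquad|w|^2=R_0,\qquad\max_sw_s\le2\sqrt{R_0/r},$$
and distinct vectors $w$ and $\tilde w$ are at least $\ell/2$ apart. Since $R_0\le2a\log n$ for large $n$, we have $\mathcal P\subset\mathcal S$.

Because $\sum_sw_s^4=o(1)$, we have $KV(\rho)=(2+o(1))r\ell$ on $\mathcal P$. For distinct $\rho,\varrho\in\mathcal P$, corresponding to $w$ and $\tilde w$,
$$\sum_\omega\rho^\omega\varrho^\omega=\prod_s(1+w_s\tilde w_s)\le e^{R_0-\ell^2/8}=o(r\ell).$$
Also $\sum_{\omega\ne0}(\rho^\omega)^4\le\exp(\sum_sw_s^4)-1=o(1)$. Writing $N_\rho=M_\rho-M_0$, we obtain from Lemma B.1(b)
$$\operatorname{tr}N_\rho^2=(2+o(1))r\ell,\qquad\operatorname{tr}(N_\rho-N_\varrho)^2=(4+o(1))r\ell,\qquad\|N_\rho\|^4\le\operatorname{tr}N_\rho^4=o(1). \tag{B.8}$$
In particular, $\|N_\rho N_\varrho\|_F=o(\sqrt{r\ell})$ and $\|N_\rho N_\varrho\|=o(1)$ for all $\rho,\varrho\in\mathcal P$. A union bound and integration of the tail in (A.4) give
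$$\mathrm E\max_{\rho,\varrho\in\mathcal P}|u'N_\rho N_\varrho u-\operatorname{tr}N_\rho N_\varrho|=o(r\ell). \tag{B.9}$$

*Comparison with a Gaussian vector.* Let $\xi_\rho=u'N_\rho u$. These variables have mean zero and covariances $2\operatorname{tr}N_\rho N_\varrho$. Let $\zeta$ be an independent centered Gaussian vector with the same covariances. By (B.8) and the Sudakov–Fernique inequality, $\mathrm E\max\zeta$ is at least the expected maximum of $|\mathcal P|$ independent centered normal variables with variance $(4-o(1))r\ell$. Thus
$$\mathrm E\max_\rho\zeta_\rho\ge(1-o(1))\sqrt{4r\ell}\,\sqrt{2\log|\mathcal P|}=(2-o(1))r\ell.$$

Let $\Phi(v)=\eta^{-1}\log\sum_\rho e^{\eta v_\rho}$, with $\eta>0$. Since $\operatorname{tr}N_\rho=0$, Gaussian integration by parts gives $\mathrm E[\xi_\rho f(u)]=\mathrm E[(N_\rho u)'\nabla f(u)]$. It follows that, for $0<s<1$,
$$\frac d{ds}\mathrm E\Phi(\sqrt s\,\xi+\sqrt{1-s}\,\zeta)=\sum_{\rho,\varrho}\mathrm E\left[\partial_\rho\partial_\varrho\Phi\cdot(u'N_\rho N_\varrho u-\operatorname{tr}N_\rho N_\varrho)\right].$$
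The absolute second derivatives of $\Phi$ sum to at most $2\eta$. By (B.9),
$$\mathrm E\max_\rho\xi_\rho\ge\mathrm E\max_\rho\zeta_\rho-\eta^{-1}\log|\mathcal P|-\eta\,o(r\ell).$$
Letting $\eta\to\infty$ slowly gives $\mathrm E\max\xi\ge(2-o(1))r\ell$.

*Conclusion.* The Gaussian Poincaré inequality, (B.8), and (B.9) give
$$\operatorname{var}(\max_\rho\xi_\rho)\le4\mathrm E\max_\rho|N_\rho u|^2=O(r\ell).$$
Hence $\max\xi\ge(2-o_p(1))r\ell$. Both $|M_0u|$ and $u'M_0u$ are $O_p(1)$. Using (B.8) and (B.9) once more, we have
$$F_1(\rho)=2r\ell-2\xi_\rho+o_p(r\ell)\qquad\text{uniformly on }\mathcal P.$$
Therefore $\min_{\mathcal P}F_1\le-(2-o_p(1))r\ell$. ■
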